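\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\SP}{S_{\R}(\Prog)}
\newcommand{\at}[2]{#1\,\sharp\,#2}
\newcommand{\qgets}[1]{\xleftarrow{#1}}
\newcommand{\pay}{\mathit{pay}}
\newcommand{\qhl}{\vdash_{\mathrm{QHL}(\D)}}
\newcommand{\sqhl}{\vdash_{\mathrm{SQHL}(\R,\D)}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Similarities as Qualifications: A Short Proof by Level Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scheme $SQLP(\R,\D)$ of Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz
extends logic programming with clause weights from a qualification domain $\D$
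and an admissible similarity relation $\R$ between symbols. Their main theorem
says that $\R$ can be compiled away: a program and its translation into the
similarity-free scheme $QLP(\D)$ derive the same qualified atoms of the
original signature. We give a shorter proof, for the same translation and in
the same generality. All premises of an inference step can be read at one
common level. At a fixed level, the auxiliary clauses of the translation
restate the recursive definition of $\R$, and its other clauses restate the
inference rule of the source program. Both directions follow at once, with no
conversion of proof trees. The same argument matches all fixpoints of the two
one-step inference operators, not only the least ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

Logic programs whose conclusions hold only to some degree go back at least to
van Emden \cite{VE86}, who gave each clause a factor in $(0,1]$ that weakens
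whatever is inferred through it. Rodr\'iguez-Artalejo and Romero-D\'iaz
\cite{RR08} replaced the unit interval by an abstract \emph{qualification
domain} $\D$ and obtained the scheme $QLP(\D)$. A second tradition, represented
by Sessa \cite{Ses02}, leaves clauses unweighted and lets distinct symbols
match to a degree prescribed by a \emph{similarity relation} $\R$. Medina,
Ojeda-Aciego and Vojt\'a\v{s} \cite{MOV04} showed that such matching can itself
be programmed with weighted clauses.

Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{CRR08} joined the two
traditions in the scheme $SQLP(\R,\D)$, where $\R$ is any admissible
$\D$-valued similarity relation. They translated each of its programs $\Prog$
into a $QLP(\D)$ program $\SP$. Their main result, Theorem~1 of the revised
edition, is that
\[
  \Prog \sqhl \at{A}{d} \iff \SP \qhl \at{A}{d}
\]
for every atom $A$ of the original signature and every value $d\neq\bot$. Their
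proof has four inductions. Two show that an auxiliary predicate $\sim$ is sound
and complete for $\R$, and two convert proof trees from each calculus into the
other.

The purpose of this paper is to prove the same theorem more simply. Much of the
labour in \cite{CRR08} comes from giving every premise its own value: these
values must be chosen in one direction, estimated in the other, and shown to
differ from $\bot$. But an inference step sees only their greatest lower bound,
so one may give all premises the same value $x$. Each premise then becomes a
yes-or-no condition at level $x$. Written this way, the fixpoint equation of
$\SP$ consists of the definition of $\R$ together with the fixpoint equation of
$\Prog$, and the theorem follows by taking least solutions.

The tools are classical. Level cuts of similarity relations come from Zadeh
\cite{Zad71} and are used for logic programs in \cite{Ses02}. Reading clauses
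as fixpoint equations goes back to \cite{VEK76,Cla78,AVE82}. The contribution
here is their application to this theorem; no result from the literature is
assumed in the proof.

Section~\ref{sec:domains} recalls qualification domains and similarity
relations, and Section~\ref{sec:programs} recalls the two calculi.
Section~\ref{sec:reduction} contains the transformation, the proof, a
comparison with earlier work and an example. Section~\ref{sec:conclusions}
concludes. Definitions~\ref{def:qd}--\ref{def:trans} are those of \cite{CRR08},
up to notation.

\section{Qualification Values and Similarity Degrees}\label{sec:domains}

\subsection{Qualification Domains}

\begin{definition}\label{def:qd}
A \emph{qualification domain} $\D=\langle D,\sqsubseteq,\bot,\top,\circ\rangle$
is a bounded lattice with an associative, commutative and monotonic operation
$\circ$ that distributes over the meet $\sqcap$, satisfies $e\circ\top=e$ and
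$e\circ\bot=\bot$ for all $e$, and satisfies $d\circ e\sqsubset e$ for
$d,e\notin\{\bot,\top\}$.
\end{definition}

The standard example is $[0,1]$ with its usual order and multiplication. We put
$D^+=D\setminus\{\bot\}$ and $\bigsqcap\emptyset=\top$. From now on the letters
$d$, $d_i$ and $x$ range over $D^+$.

\subsection{Similarity Relations}

Fix a signature $\Sigma$ of constructor and predicate symbols and a countably
infinite set of variables. Terms and atoms are finite and may contain
variables. We write $\overline{t}_n$ for $t_1,\dots,t_n$, where $n\ge 0$.

\begin{definition}\label{def:sim}
An \emph{admissible similarity relation} assigns a value $\R(a,b)\in D$ to any
two symbols or variables, with $\R(a,a)=\top$, $\R(a,b)=\R(b,a)$ and
$\R(a,b)\sqcap\R(b,c)\sqsubseteq\R(a,c)$. For $a\ne b$ the value is $\bot$
unless $a,b$ are two constructors, or two predicates, of equal arity. On terms,
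$\R(X,X)=\top$ for each variable $X$,
\[
  \R\bigl(c(\overline{t}_n),c'(\overline{s}_n)\bigr)
  =\R(c,c')\sqcap\R(t_1,s_1)\sqcap\dots\sqcap\R(t_n,s_n),
\]
and $\R(t,s)=\bot$ in all other cases. Atoms are treated in the same way, with
predicates in place of $c$ and $c'$.
\end{definition}

In particular $\R(t,t)=\top$ for every term $t$, since it unfolds to a meet of
values $\R(a,a)$.

\section{Qualified Programs with and without Similarity}\label{sec:programs}

\subsection{Qualified Logic Programs}

A \emph{program} is a set of clauses $H\qgets{e}\overline{B}$, where $H$ is an
atom, $\overline{B}$ is a finite list of atoms and $e\in D^+$. It will not
matter whether programs are finite. A \emph{qualified atom} is a pair
$\at{A}{d}$ of an atom and a value in $D^+$. For each substitution instance
$A\qgets{e}B_1,\dots,B_k$ of a clause of a program $\Q$, the calculus
$\mathrm{QHL}(\D)$ allows the steps
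\[
  \frac{\at{B_1}{d_1}\quad\cdots\quad\at{B_k}{d_k}}{\at{A}{d}}
  \qquad\text{if } d\sqsubseteq e\circ\bigsqcap\{d_1,\dots,d_k\}.
\]
We write $\Q\qhl\at{A}{d}$ if $\at{A}{d}$ has a finite proof made of such
steps.

\subsection{Similarity-based Qualified Logic Programs}

Let $\Prog$ be a program over $\Sigma$. For each of its clauses
$H\qgets{e}\overline{B}$, fix a \emph{linearization} $(H_\ell,S_\ell)$ of the
head. The atom $H_\ell$ is obtained from $H$ by replacing each occurrence of a
variable $X$ after the first by a fresh variable $Y$, and $S_\ell$ contains the
formal condition $X\sim Y$ for each such replacement.

\begin{definition}\label{def:inst}
Given a clause $H\qgets{e}\overline{B}$ of $\Prog$, a $\Sigma$-atom $H'$ and a
substitution $\theta$, put
\begin{equation}\label{eq:delta}
  w=\R(H_\ell,H'),\qquad
  \delta=w\sqcap\bigsqcap\{\R(X\theta,Y\theta)\mid (X\sim Y)\in S_\ell\}.
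\end{equation}
If $\delta\neq\bot$, then $H'\theta\qgets{e}\overline{B}\theta$ is an
\emph{$\R$-instance} of the clause, with \emph{degree} $\delta$.
\end{definition}

For each $\R$-instance $A\qgets{e}B_1,\dots,B_k$ with degree $\delta$ of a
clause of $\Prog$, the calculus $\mathrm{SQHL}(\R,\D)$ allows the steps
\[
  \frac{\at{B_1}{d_1}\quad\cdots\quad\at{B_k}{d_k}}{\at{A}{d}}
  \qquad\text{if } d\sqsubseteq e\circ\bigsqcap\{\delta,d_1,\dots,d_k\}.
\]
Derivability is written $\Prog\sqhl\at{A}{d}$. Observe that the side condition
of $\mathrm{QHL}(\D)$ is the case $\delta=\top$ of this one.

In either calculus, the \emph{one-step operator} of a program sends an
arbitrary set $J$ of qualified atoms to the set of conclusions of all steps
with premises in $J$. The next fact is standard and holds for any system of
finitary rules.

\begin{proposition}\label{prop:lfp}
The derivable qualified atoms form the least fixpoint of the one-step operator.
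\end{proposition}

\begin{proof}
They form a fixpoint, because having a proof means being the conclusion of a
step whose premises have proofs. Any fixpoint is closed under steps, and so
contains everything derivable.
\end{proof}

\section{Eliminating Similarities Level by Level}\label{sec:reduction}

\subsection{The Program Transformation}

The translation adds a binary predicate $\sim$ and some nullary predicates
$\pay_w$ to $\Sigma$. It adds no constructors, so terms and substitutions are
unchanged.

\begin{definition}\label{def:trans}
The program $\SP$ consists of the following clauses.
\begin{enumerate}
\item $H'\qgets{e}\pay_w,\,S_\ell,\,\overline{B}$, for each clause
  $H\qgets{e}\overline{B}$ of $\Prog$ and each $\Sigma$-atom $H'$ with
  $w=\R(H_\ell,H')\neq\bot$.
\item The fact $X\sim X\qgets{\top}$ and, for all $n$-ary constructors $c,c'$
  with $\R(c,c')\neq\bot$, the clause
  \[
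    c(\overline{X}_n)\sim c'(\overline{Y}_n)\qgets{\top}
    \pay_{\R(c,c')},\,X_1\sim Y_1,\dots,X_n\sim Y_n
  \]
  in $2n$ distinct variables.
\item The fact $\pay_w\qgets{w}$, for each $\pay_w$ occurring in items 1 and 2.
\end{enumerate}
\end{definition}

Only the predicates $\pay_w$ of item 3 belong to the extended signature. We
call these atoms and the atoms $t\sim s$ \emph{auxiliary}. Their intended
meaning is the set
\[
  E=\{\at{\pay_w}{d}\mid d\sqsubseteq w\}\;\cup\;
    \{\at{(t\sim s)}{d}\mid d\sqsubseteq\R(t,s)\}.
\]

\subsection{The Equivalence Theorem}

The \emph{cut} of a set $J$ of qualified atoms at level $x$ is the set of atoms
$J_x=\{A\mid \at{A}{x}\in J\}$. We call $J$ \emph{downward closed} if
$J_x\subseteq J_d$ whenever $d\sqsubseteq x$. The set $E$ is downward closed.
So is every fixpoint of a one-step operator, because a step remains valid when
the value of its conclusion is lowered within $D^+$.

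The first lemma says that one level is enough for all the premises of a step.

\begin{lemma}\label{lem:level}
Let $J$ be downward closed, $B_1,\dots,B_k$ atoms, $e,\delta\in D$ and
$d\in D^+$. The following are equivalent:
\begin{itemize}
\item[(a)] there are $\at{B_1}{d_1},\dots,\at{B_k}{d_k}\in J$ with
  $d\sqsubseteq e\circ\bigsqcap\{\delta,d_1,\dots,d_k\}$;
\item[(b)] there is $x\in D^+$ with $d\sqsubseteq e\circ x$,\;
  $x\sqsubseteq\delta$ and $B_1,\dots,B_k\in J_x$.
\end{itemize}
For $e=\delta=\top$, both say that $B_1,\dots,B_k\in J_d$.
\end{lemma}

\begin{proof}
Given (a), take $x=\bigsqcap\{\delta,d_1,\dots,d_k\}$; it is not $\bot$, since
$d\not\sqsubseteq e\circ\bot$. Given (b), take every $d_i=x$ and use
monotonicity. If $e=\delta=\top$, then (b) gives $d\sqsubseteq x$, hence
$J_x\subseteq J_d$; conversely, take $x=d$.
\end{proof}

The second lemma is Definition~\ref{def:sim} read at one level.

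\begin{lemma}\label{lem:rec}
For $d\in D^+$, the relation $d\sqsubseteq\R(t,s)$ is the only relation
$t\approx s$ on terms that satisfies
\begin{equation}\label{eq:rec}
  t\approx s\iff t=s\ \text{ or }\
  \bigl(t=c(\overline{t}_n),\ s=c'(\overline{s}_n),\
  d\sqsubseteq\R(c,c'),\ t_i\approx s_i\text{ for all }i\bigr).
\end{equation}
\end{lemma}

\begin{proof}
It satisfies \eqref{eq:rec} by Definition~\ref{def:sim}, since $d\ne\bot$,
$\R(t,t)=\top$, and $d$ is below a meet exactly when it is below each member.
By induction on $t$, \eqref{eq:rec} determines for all $s$ whether
$t\approx s$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\D$ be a qualification domain, $\R$ an admissible $\D$-valued similarity
relation and $\Prog$ a program over $\Sigma$. Let $T$ be the one-step operator
of $\Prog$ in $\mathrm{SQHL}(\R,\D)$, and $T'$ that of $\SP$ in
$\mathrm{QHL}(\D)$. The fixpoints of $T'$ are exactly the sets $I\cup E$ where
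$I$ is a fixpoint of $T$. In particular, for every $\Sigma$-atom $A$ and every
$d\in D^+$,
\[
  \Prog\sqhl\at{A}{d}\iff\SP\qhl\at{A}{d}.
\]
\end{theorem}

\begin{proof}
All the sets in question are downward closed. So let $J=I\cup K$ be any
downward closed set, split into its $\Sigma$-part $I$ and its auxiliary part
$K$. We write out the equation $J=T'(J)$ on each part.

\smallskip\noindent\emph{Auxiliary atoms.}
Only items 2 and 3 of Definition~\ref{def:trans} have auxiliary heads. By
$w\circ\top=w$ and the last assertion of Lemma~\ref{lem:level}, the equation
says that for all $d$
\begin{align*}
  \pay_w\in K_d &\iff d\sqsubseteq w,\\
  (t\sim s)\in K_d &\iff t=s\ \text{ or }\
     \bigl(t=c(\overline{t}_n),\ s=c'(\overline{s}_n),\ \R(c,c')\neq\bot,\\
  &\hspace{8em}\pay_{\R(c,c')}\in K_d,\
     (t_i\sim s_i)\in K_d\text{ for all }i\bigr).
\end{align*}
Given the first equivalence, the two conditions on $\R(c,c')$ amount to
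$d\sqsubseteq\R(c,c')$, and the second equivalence becomes \eqref{eq:rec}. By
Lemma~\ref{lem:rec}, the equation holds on auxiliary atoms if and only if
$K=E$.

\smallskip\noindent\emph{$\Sigma$-atoms.}
Suppose $K=E$, and let $A$ be a $\Sigma$-atom, so that only item 1 of
Definition~\ref{def:trans} applies. By Lemma~\ref{lem:level}, each of
$\at{A}{d}\in T'(J)$ and $\at{A}{d}\in T(I)$ holds if and only if there are a
clause $H\qgets{e}\overline{B}$ of $\Prog$, a $\Sigma$-atom $H'$, a
substitution $\theta$ and a level $x\in D^+$ such that
\[
  A=H'\theta,\qquad d\sqsubseteq e\circ x,\qquad
  \overline{B}\theta\subseteq I_x,
\]
and, with $w$ and $\delta$ as in \eqref{eq:delta},
\begin{align*}
  \text{for } T'(J):&\qquad w\neq\bot,\quad \pay_w\in E_x,\quad
                       S_\ell\theta\subseteq E_x;\\
  \text{for } T(I):&\qquad \delta\neq\bot,\quad x\sqsubseteq\delta.
\end{align*}
Since $x\neq\bot$, both lines say just that $x$ is below $w$ and below
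$\R(X\theta,Y\theta)$ for every $(X\sim Y)\in S_\ell$. Thus the $\Sigma$-part
of $T'(J)$ is $T(I)$.

\smallskip
Hence $J=T'(J)$ if and only if $K=E$ and $I=T(I)$. In particular, the least
fixpoint of $T'$ is the union of $E$ and the least fixpoint of $T$. As $E$
contains no $\Sigma$-atoms, Proposition~\ref{prop:lfp} gives the last claim.
\end{proof}

\subsection{Comparison to Related Work}

The closest earlier argument is that of \cite{CRR08}, and we know of no other
proof of this theorem. Both proofs rest on the idea behind the translation,
namely that $\sim$ computes $\R$. Indeed, the first half of our proof
establishes the content of Lemma~1 of \cite{CRR08}, for every fixpoint. The
savings are the following.

\begin{enumerate}
\item \emph{No argument is made twice.} In \cite{CRR08} the lemma and the
  theorem each split into two implications, and each of the four has its own
  induction that builds or dissects an inference step. Here both halves of the
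  proof are equivalences. Apart from the identity $\R(t,t)=\top$, which both
  proofs use, induction enters only in Proposition~\ref{prop:lfp} and in the
  uniqueness of a recursively defined relation. Neither involves the
  translation.
\item \emph{There is no bookkeeping of values.} In \cite{CRR08} the auxiliary
  premises are given their best values in one direction, and their values are
  bounded by a chain of inequalities in the other. Separate arguments, one of
  them by distributivity, show that the degrees involved differ from $\bot$.
  Here Lemma~\ref{lem:level} does this work once, for both calculi and all
  clauses.
\item \emph{The conclusion is stronger at no cost.} Converting finite proof
  trees relates only the least fixpoints. Theorem~\ref{thm:main} relates all
  fixpoints, including the greatest ones.
\end{enumerate}

The plan of the proof has precedents in classical logic programming. Turning
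the clauses for a predicate into an equivalence is Clark's completion
\cite{Cla78}, whose link with fixpoints is studied in \cite{AVE82}. The
uniqueness of $E$ is a simple analogue of the theorem of Apt and Bezem
\cite{AB91} that the immediate consequence operator of an acyclic program has
exactly one fixpoint. Solving a lower layer of a program and substituting the
result into the upper layer is the idea of splitting \cite{LT94}. As for cuts,
the transformations of \cite{Ses02} fix one level for the whole program. That
is not enough when $\circ$ lowers values along a derivation, which is why
Lemma~\ref{lem:level} chooses a level for each step.

The authors of \cite{CRR08} later gave an analogous transformation for a
language with constraints and non-transitive proximity relations \cite{CRR14}.
Its calculus applies the factor $e$ to the body atoms only, and not to the
degree of the match. A fact of weight $0.8$ matched with degree $0.8$ thus
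yields $0.8$ there and $0.64$ here. That work therefore concerns a different
semantics, about which we claim nothing.

\subsection{An Example}

Take $[0,1]$ with multiplication. Let $a,b$ be constants with $\R(a,b)=0.8$,
and let all other pairs of distinct symbols have similarity $0$. Let $\Prog$
consist of
\[
  p(X,X)\qgets{0.5}q(X),\qquad q(f(a))\qgets{0.9},\qquad r\qgets{1}r.
\]
The first clause is translated into
$p(X,Y)\qgets{0.5}\pay_1,\,X\sim Y,\,q(X)$. Under
$\theta=\{X\mapsto f(a),\,Y\mapsto f(b)\}$, its two auxiliary premises lie in
$E_x$ exactly when $x\le 0.8$. This is the condition $x\le\delta$ for the
corresponding $\R$-instance. The premise $q(f(a))$ is derivable at the levels
$x\le0.9$. So both programs derive $\at{p(f(a),f(b))}{d}$ exactly for
$0<d\le0.5\times0.8=0.4$.

Neither program derives $r$. However, adding $\{\at{r}{d}\mid 0<d\le\lambda\}$
to the derivable atoms of $\Prog$ gives a further fixpoint of $T$ for each
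$\lambda\in(0,1]$. By Theorem~\ref{thm:main}, its union with $E$ is a fixpoint
of $T'$.

\section{Conclusions}\label{sec:conclusions}

We have reproved the equivalence theorem of \cite{CRR08} for every
qualification domain, admissible similarity relation and program. Once all
premises of a step are read at one level, the fixpoint equation of $\SP$
separates into the recursive definition of $\R$ and the fixpoint equation of
$\Prog$.

The proof uses only that $D$ has finite meets and a least element, that $\circ$
is monotonic with two-sided unit $\top$ and $e\circ\bot=\bot$, and that $\R$ is
reflexive and extended to terms as in Definition~\ref{def:sim}. With the
calculi and the translation unchanged, Theorem~\ref{thm:main} therefore also
holds for $\circ=\sqcap$, as in the quasi qualification domains of
\cite{CRR08}, and for relations $\R$ that are not symmetric or not transitive.
It would be natural to try the same method on the constraint-based calculus of
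\cite{CRR14}.

\end{document}
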